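\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{On the existence of an optimal sampling period ratio in delayed
dual-rate consensus: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Umsonst and Ferizbegovic
on the existence of a finite optimal sampling period ratio in dual-rate
consensus. The agents are single integrators on a connected undirected
graph, the gain lies in $(0,1)$, and the measurement period is at least as
long as the constant positive delay. The objective is the largest modulus
of a closed-loop root other than the consensus root. It has a minimizer
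exactly when the smallest and the largest nonzero eigenvalue of the
normalized Laplacian sum to more than two. The proof evaluates each
characteristic polynomial at one limit of its roots and reads off the sign.
It needs no derivatives, discriminants or monotonicity results, and it
covers real and integer ratios together. In the same setting we also show
that three modes always determine the objective.
\end{abstract}

\section{Introduction}
In a networked consensus system, an agent can often update its input more
frequently than it hears from its neighbors, and what it hears is delayed.
The designer must then decide how many control steps should pass between two
measurements. This number is called the sampling period ratio.

Delays and multiple rates have each been studied in this context. Atay
\cite{Atay} analyzes agents that know their own current state but only
delayed states of their neighbors. Ballotta and Gupta \cite{BG} use the
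second largest eigenvalue modulus to compare controller architectures under
delays. Tanaka \emph{et al.} \cite{Tanaka} study the stability of dual-rate
consensus.

Umsonst and Ferizbegovic \cite{UF} combine the two effects. Their main
result \cite[Theorem~3]{UF} characterizes the graphs for which some finite
ratio, not smaller than the delay, minimizes the dominant root modulus. To
our knowledge theirs is the only earlier proof, and it rests on two other
theorems. One shows that certain modes decrease with the ratio, by
differentiating the root formula and using a stability result of Atay. The
other locates a unique minimum for each remaining mode, by following its
roots through real and complex regimes.

We keep their model and their idea of comparing the objective with its limit
for large ratios. That limit is the convergence factor of plain neighbor
averaging, so a large ratio acts as a small memory term. A related
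perturbation appears in Bhaskar \emph{et al.} \cite[Lemma~7]{Bhaskar}, who
expand the roots to first order to see which way the dominant one moves.
Here an exact identity gives the direction.

We make two contributions, both for a connected undirected graph, a gain in
$(0,1)$, and ratios not smaller than a positive delay. First, we prove
\cite[Theorem~3]{UF} in full, for real and for integer ratios, without
assuming any result of \cite{UF}. The two supporting theorems are replaced by
the sign checks in Lemmas~\ref{lem:pos} and~\ref{lem:neg}. Second, and
separately, we prove the reduction of the objective to three modes that is
conjectured in \cite{UF}. The inequality proposed there as a route to this
reduction turns out to be false.

Section~\ref{sec:problem} describes the system, and Section~\ref{sec:modes}
derives its characteristic polynomials. Section~\ref{sec:conv} contains the
main theorem and its whole proof. Examples follow in
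Section~\ref{sec:examples} and closing remarks in
Section~\ref{sec:conclusion}.

\textit{Notation:} The sets $\mathbb{R}_{\geq a}$ and $\mathbb{N}_{\geq a}$
consist of the reals and the integers that are at least $a$. We write
$\lfloor x\rfloor$ for the integer part of $x$ and $I$ for the identity
matrix.

\section{Problem Formulation}
\label{sec:problem}
We recall the setup of \cite{UF}, with the control period scaled to one.

\begin{assumption}
\label{as:graph}
The $n\geq2$ agents are the nodes of a connected undirected graph without
loops. Its adjacency matrix is $A$ and its diagonal degree matrix is $D$.
\end{assumption}

\begin{assumption}
\label{as:rates}
The gain satisfies $\epsilon\in(0,1)$. States are transmitted every $N$
steps and arrive $h$ steps later, where $1\leq h\leq N$.
\end{assumption}

Each agent moves toward the average of the latest values received from its
neighbors. With $W=D^{-1}A$, the vector of states obeys
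\begin{equation}
\label{eq:system}
x(k+1)=(1-\epsilon)x(k)
 +\epsilon Wx\Big(N\Big\lfloor\frac{k-h}{N}\Big\rfloor\Big).
\end{equation}

\begin{problem}
\label{prob}
For fixed $\epsilon$ and $h$, decide whether some finite $N\geq h$ minimizes
the dominant modulus among the closed-loop roots other than the consensus
root.
\end{problem}

\section{Closed-loop modes}
\label{sec:modes}
Put
\begin{equation}
\label{eq:tg}
t=(1-\epsilon)^{N-h},\qquad g=(1-\epsilon)^{N}.
\end{equation}
Then $0<g<t\leq1$, and $t,g\to0$ as $N\to\infty$.

Let $y(l)=x(lN)$. In the period that starts at time $lN$, the first $h$ steps
of \eqref{eq:system} use $y(l-1)$ and the other $N-h$ steps use $y(l)$.
Summing the two geometric series gives
\begin{equation*}
y(l+1)=\big(gI+(1-t)W\big)y(l)+(t-g)Wy(l-1).
\end{equation*}

The normalized Laplacian $I-W$ of a connected graph is diagonalizable, with
real eigenvalues $0=\lambda_0<\lambda_1\leq\dots\leq\lambda_{n-1}$
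\cite[Ch.~1]{Chung}. The eigenvalues $\mu_i=1-\lambda_i$ of $W$ sum to
$\operatorname{tr}W=0$, so the last one is negative:
\begin{equation}
\label{eq:spectrum}
1=\mu_0>\mu_1\geq\dots\geq\mu_{n-1}=:-\beta,\qquad\beta>0.
\end{equation}
The $i$th mode of $y$ has the characteristic polynomial
\begin{equation}
\label{eq:P}
P_i(z)=z^2-\big(g+(1-t)\mu_i\big)z-(t-g)\mu_i.
\end{equation}
This is equation (10) of \cite{UF}, where the quantities $g$, $1-t$ and $t-g$
are written $1-\gamma$, $\gamma f_0$ and $\gamma f_1$.

For $i\geq1$, let $\bar z_i(N)$ be the largest modulus of a root of $P_i$.
For $i=0$ we have $P_0(z)=(z-1)(z+t-g)$. The root $1$ carries the consensus
value and is left out, so $\bar z_0(N)=t-g$. As in \cite{UF}, formulas
\eqref{eq:tg} and \eqref{eq:P} define these functions for all real $N\geq h$.

\section{Convergence properties}
\label{sec:conv}

\subsection{The individual modes for $1\leq h\leq N$}
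We begin with the limits of the modes, which were also observed in
\cite[Lemma~3 and Proposition~2]{UF}.

\begin{lemma}
\label{lem:limit}
Each $\bar z_i$ is continuous on $\mathbb{R}_{\geq h}$. As $N\to\infty$, we
have $\bar z_0(N)\to0$, and $\bar z_i(N)\to|\mu_i|$ for $i\geq1$.
\end{lemma}
\begin{proof}
The roots of a monic quadratic depend continuously on its coefficients. Since
$t,g\to0$, the coefficients of $P_i$ tend to those of $z(z-\mu_i)$, and
$\bar z_0=t-g\to0$.
\end{proof}

All that remains to know is the side from which a mode approaches its limit.
Substitute $z=\mu_i$ in \eqref{eq:P}. The terms containing $g$ cancel and
leave
\begin{equation}
\label{eq:key}
P_i(\mu_i)=t\,\mu_i(\mu_i-1).
\end{equation}

\begin{lemma}
\label{lem:pos}
If $0<\mu_i<1$, then $\bar z_i(N)>\mu_i$ for every $N\geq h$.
\end{lemma}
\begin{proof}
By \eqref{eq:key}, the monic polynomial $P_i$ is negative at $\mu_i$. Hence
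it has a real root larger than $\mu_i$.
\end{proof}

\begin{lemma}
\label{lem:neg}
If $\mu_i<0$, then $\bar z_i(N)<|\mu_i|$ for all sufficiently large $N$.
\end{lemma}
\begin{proof}
We have $P_i(\mu_i)>0$ by \eqref{eq:key}, and $P_i(0)=(t-g)|\mu_i|>0$. At the
midpoint, $P_i(\mu_i/2)\to-\mu_i^2/4<0$. So for large $N$ the quadratic
changes sign twice in $(\mu_i,0)$, and both of its roots lie there.
\end{proof}

\subsection{Existence of an optimal ratio $N$}
The objective of \cite{UF} for Problem~\ref{prob} is
\begin{equation}
\label{eq:J}
J(N)=\max_{i\in\mathcal I}\bar z_i(N),\qquad
\mathcal I=\{0,1\}\cup\{i:\lambda_i>1\}.
\end{equation}
We use only that $\mathcal I$ contains $1$ and $n-1$, which follows from
\eqref{eq:spectrum}. The proof below therefore applies unchanged to the
maximum over all $n$ modes.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:graph} hold, and let $\epsilon\in(0,1)$ and $h\geq1$.
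Let $\mathcal N$ be either $\mathbb{R}_{\geq h}$ or $\mathbb{N}_{\geq h}$.
Then $J$ has a finite minimizer $N^*\in\mathcal N$ if and only if
\begin{equation}
\label{eq:cond}
|1-\lambda_1|<|1-\lambda_{n-1}|\quad\text{or}\quad\lambda_1=\lambda_{n-1}.
\end{equation}
This condition is equivalent to $\lambda_1+\lambda_{n-1}>2$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:cond} says that $\mu_1\in[-\beta,\beta)$. Since
$\mu_1\geq-\beta$ always holds, it is equivalent to $\mu_1<\beta$, that is,
to $\lambda_1+\lambda_{n-1}>2$. By Lemma~\ref{lem:limit} and
\eqref{eq:spectrum}, $J$ is continuous and
\begin{equation*}
\lim_{N\to\infty}J(N)=\max(\mu_1,\beta).
\end{equation*}

Suppose $\mu_1\geq\beta$. Then $0<\mu_1<1$, and Lemma~\ref{lem:pos} gives
$J(N)\geq\bar z_1(N)>\mu_1=\lim J$ for every $N\geq h$. Thus the infimum over
$\mathcal N$ is $\mu_1$, and it is not attained.

Suppose $\mu_1<\beta$. Then every $\bar z_i(N)$ is below $\beta$ for large
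$N$. This follows from Lemma~\ref{lem:neg} if $\mu_i=-\beta$, and from
Lemma~\ref{lem:limit} otherwise, because the limit is then less than $\beta$.
Hence $J(N_0)<\beta=\lim J$ for some $N_0\in\mathcal N$. Choose $N_1\geq N_0$
with $J(N)>J(N_0)$ for all $N>N_1$. A minimizer of $J$ on the compact set
$\mathcal N\cap[h,N_1]$ then minimizes $J$ on $\mathcal N$.
\end{proof}

For $\mathcal N=\mathbb{R}_{\geq h}$ this is exactly \cite[Theorem~3]{UF},
including its clause on equality. The proof also explains that clause. If
$\mu_1=\beta$, a positive and a negative mode share the same limit, and the
positive one keeps the objective above it. If $\mu_1=-\beta$, all modes with
$i\geq1$ are negative, and the objective eventually lies below its limit.

\begin{remark}
Theorems~1 and~2 of \cite{UF} describe the whole shape of each $\bar z_i$,
which is more than Lemmas~\ref{lem:pos} and~\ref{lem:neg} do. The existence
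question does not need that information.
\end{remark}

\subsection{Reduction to three modes}
The next result is not used in Theorem~\ref{thm:main}. It confirms the
simplified objective conjectured in \cite[Sec.~IV-B]{UF}.

\begin{proposition}
\label{prop:three}
Under Assumptions~\ref{as:graph} and~\ref{as:rates}, we have
$\bar z_i(N)\leq\max(\bar z_1(N),\bar z_{n-1}(N))$ for $1\leq i\leq n-1$.
Consequently,
\begin{equation*}
J(N)=\max\big(\bar z_0(N),\bar z_1(N),\bar z_{n-1}(N)\big).
\end{equation*}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

The suggestion in \cite{UF} was to obtain this reduction from the inequality
$\bar z_{n-1}\geq\bar z_i$ for all $i$ with $\lambda_i>1$. The last example
below shows that this inequality can fail.

\section{Numerical Examples}
\label{sec:examples}
We first compare two graphs that lie on different sides of
Theorem~\ref{thm:main}, although both satisfy
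$|1-\lambda_1|=|1-\lambda_{n-1}|$. For the triangle, $W$ has the eigenvalues
$1,-\frac12,-\frac12$. For the bowtie, which consists of two triangles
sharing a node, they are $1,\frac12,-\frac12,-\frac12,-\frac12$.

Take $\epsilon=\frac12$ and $h=1$, so that $t=2^{1-N}$ and $g=t/2$. The
polynomials for $\mu_i=-\frac12$ and $\mu_i=\frac12$ are, respectively,
\begin{equation*}
z^2-\Big(t-\frac12\Big)z+\frac t4
\qquad\text{and}\qquad
z^2-\frac z2-\frac t4.
\end{equation*}
Table~\ref{tab} lists the objective, which tends to $\frac12$ for both
graphs. For the triangle it drops below this limit, so a minimizer exists.
For the bowtie it equals $(1+\sqrt{1+4t})/4$ and never reaches the limit.

\begin{table}[h]
\centering
\caption{The objective $J(N)$ for $\epsilon=1/2$ and $h=1$.}
\label{tab}
\begin{tabular}{c|cccccc}
$N$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
triangle & 0.500 & 0.354 & 0.250 & 0.250 & 0.398 & 0.451\\
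bowtie   & 0.809 & 0.683 & 0.604 & 0.556 & 0.530 & 0.515
\end{tabular}
\end{table}

Next, take the path on four nodes, whose normalized Laplacian has the
eigenvalues $0,\frac12,\frac32,2$. With $\epsilon=0.1$, $h=1$ and $N=2$,
\begin{align*}
P_2(z)&=z^2-0.76z+0.045,\\
P_3(z)&=z^2-0.71z+0.09.
\end{align*}
Here $P_2(0.6)=-0.051$, so $P_2$ has a root above $0.6$. The values of $P_3$
at $0$, $0.3$ and $0.6$ are $0.09$, $-0.033$ and $0.024$, so both of its
roots lie in $(0,0.6)$. Thus $\bar z_2(2)>\bar z_3(2)$, even though
$1<\lambda_2<\lambda_3=\lambda_{n-1}$.

\section{Conclusion}
\label{sec:conclusion}
For connected undirected graphs, $\epsilon\in(0,1)$ and $1\leq h\leq N$, the
existence theorem of \cite{UF} follows from the identity \eqref{eq:key}. A
mode with $0<\mu_i<1$ stays above its limit, while a mode with $\mu_i<0$
eventually falls below it. A finite optimal ratio therefore exists exactly
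when the negative end of the spectrum of $W$ strictly dominates $\mu_1$.

Two questions are not treated here. For $N<h$ the characteristic polynomials
have higher degree, and the argument does not apply as it stands. Also, the
objective of \cite{UF} measures decay per measurement period. Measuring it
per control step leads to a different optimization problem.

\appendix[Proof of Proposition~\ref{prop:three}]
We use Jury's criterion \cite{Jury} for a real monic quadratic $p$. After
rescaling, it states that both roots of $p$ have modulus less than $r>0$ if
and only if
\begin{equation}
\label{eq:jury}
p(r)>0,\qquad p(-r)>0,\qquad |p(0)|<r^2.
\end{equation}
Dai \emph{et al.} \cite{Dai} apply this criterion at the two extreme nonzero
Laplacian eigenvalues for consensus with one step of memory, and the same
device works here.

Fix $N$ and let $r>\max(\bar z_1(N),\bar z_{n-1}(N))$. Then $P_1$ and
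$P_{n-1}$ satisfy \eqref{eq:jury}. The coefficients in \eqref{eq:P} are
affine in $\mu_i$, so by \eqref{eq:spectrum} each $P_i$ with $i\geq1$ is a
convex combination of $P_1$ and $P_{n-1}$. Convex combinations preserve the
conditions \eqref{eq:jury}, and hence $\bar z_i(N)<r$. Letting $r$ decrease
to $\max(\bar z_1(N),\bar z_{n-1}(N))$ proves the inequality. The formula for
$J$ follows because $0,1,n-1\in\mathcal I$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{Atay}
F.~M. Atay, ``The consensus problem in networks with transmission delays,''
\emph{Phil. Trans. R. Soc. A}, vol.~371, art.~20120460, 2013.

\bibitem{BG}
L.~Ballotta and V.~Gupta, ``Faster consensus via a sparser controller,''
arXiv:2302.01021, 2023.

\bibitem{Tanaka}
T.~Tanaka, N.~Kawaguchi, and T.~Sato, ``Consensus control of dual-rate
multi-agent systems,'' \emph{Trans. Inst. Systems, Control and Information
Engineers}, vol.~36, no.~11, pp.~375--382, 2023.

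\bibitem{UF}
D.~Umsonst and M.~Ferizbegovic, ``On dual-rate consensus under transmission
delays,'' arXiv:2506.02840, 2025.

\bibitem{Bhaskar}
A.~Bhaskar, S.~Rangarajan, V.~Shree, M.~Campbell, and F.~Parise,
``Accelerated consensus in multi-agent networks via memory of local
averages,'' arXiv:2109.12441, 2021.

\bibitem{Chung}
F.~R.~K. Chung, \emph{Spectral Graph Theory}. American Mathematical Society,
1997.

\bibitem{Jury}
E.~I. Jury, ``A simplified stability criterion for linear discrete systems,''
\emph{Proc. IRE}, vol.~50, no.~6, pp.~1493--1500, 1962.

\bibitem{Dai}
J.~Dai, J.-W. Yi, and L.~Chai, ``Optimal memory scheme for accelerated
consensus over multi-agent networks,'' arXiv:2112.07108, 2021.

\end{thebibliography}

\end{document}
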